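\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{formalmain}{Theorem~\ref{thm:main}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Win}{\mathbf{W}_{\mathrm{in}}}
\newcommand{\Wout}{\mathbf{W}_{\mathrm{out}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\BOS}{\mathtt{BOS}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Ht}{\mathcal{H}}

\title{The Norm Barrier of Looped Transformers\\ on $m$ Examples is $1-2^{1-m}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a neural network reach the smallest weight norm without first making its norm larger? We study this question for constant-precision looped transformers, whose minimum norm is governed by Kolmogorov complexity. Weights change one at a time, and the network must fit $m$ training examples after every change. We prove that any two networks of asymptotically minimal norm can be transformed into each other while the weight decay penalty exceeds its minimum by a fraction of at most $1-2^{1-m}+o(1)$, and that this fraction is attained for every $m$. Thus a single string, however long, creates no barrier at leading order, while two examples can force an increase of one half, even at unlimited width. The lower bound uses training sets on which two unrelated programs happen to agree. The upper bound dismantles one network while a small circuit reads its surviving weights and recovers the rest from a growing fingerprint.
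\end{abstract}

\section{Introduction}

Training does not stop when the data has been fitted. With a small weight decay coefficient, a network keeps moving inside the set of zero-loss solutions and lowers its norm as it goes \citep{boursier2025,musat2025}. This drift has been proposed as the mechanism behind \emph{grokking} \citep{power2022}.

For Constant-Precision Looped Transformers (CPLTs), the best possible end of the drift is understood. \citet{musat2026} showed that the least weight decay penalty needed for a function of Kolmogorov complexity $K$ is asymptotically proportional to $K/\log K$. A global minimizer is therefore an almost shortest program, written in the sparsity pattern of the weights.

This leaves open how the minimizers are arranged. A shortest program has no redundancy, and two short programs for the same task may look unrelated. Can one be rewritten into the other in place, by small changes, so that it gives the right answers at every moment? The obvious plan is to build the second network next to the first and then remove the first, which doubles the penalty. We determine how much of this doubling is necessary.

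Let $\delta$ be the precision of the weights, and call $c(\theta)=\|\theta\|_p^p/\delta^p$ the \emph{cost} of a network. Let $N$ be the least cost of a network that fits the training set. A \emph{zero-loss path} changes one weight by $\pm\delta$ at each step and fits the training set throughout. It may use any number of neurons. We prove:

\begin{theorem}
\label{thm:main}
Fix $m\ge1$, and consider training sets of $m$ examples, with $N\to\infty$ and inputs of length $2^{o(N)}$. Any two CPLTs of cost $(1+o(1))N$ that fit the data are joined by a zero-loss path whose cost never exceeds
\begin{equation}
\bigl(2-2^{1-m}+o(1)\bigr)\,N .
\end{equation}
The constant is optimal. For some such training sets, there is a fitting CPLT of cost $(1+o(1))N$ from which every zero-loss path to a global minimizer reaches cost $(2-2^{1-m}-o(1))N$.
\end{theorem}

For $m=1$, all nearly minimal networks that print a given string lie in one basin, up to a vanishing relative error. For $m=2,3,4,\ldots$, the worst barriers are $\frac12,\frac34,\frac78,\ldots$ of the minimum itself.

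The powers of two have a simple origin. Suppose two programs give the same $a$-bit answer on some input. A network that receives this input can use their agreement as a checksum, so it may forget $a$ bits of the pair. If it forgets more, it must store part of the answer, one bit for each further bit forgotten, until at $2a$ it stores the whole answer. Each example thus cancels the savings on one interval $[a,2a]$. With $m$ examples, these intervals can span a range of ratio $2^m$, and no more.

The main difficulty in the upper bound is that the endpoints are arbitrary networks, whose weights need not store a program in any readable format. We show that near-minimality makes them readable: $o(N)$ extra weights suffice to measure such a network while it runs, even after it has been partly erased.

\paragraph{Paper Overview.}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:model} and~\ref{sec:def} fix the model. Section~\ref{sec:lean} derives the structure of nearly minimal networks. We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:main} combines them, in a form that also covers starting points far above the minimum. Section~\ref{sec:many} treats training sets with many examples.

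\section{Related Work}
\label{sec:related}

\subsection{Norm Minimization}

\citet{boursier2025} and \citet{musat2025} describe training with vanishing weight decay as a local descent of the norm on the zero-loss set. \citet{musat2026} identifies the value of the global minimum for CPLTs. We use his architecture, his Turing machine simulator, and his idea of storing logarithmically many bits in the position of one weight. His reader circuit scans a block of $\Win$ that was placed there to be read. Ours has to measure an arbitrary active network, including its attention heads, and has to be installed without disturbing the output.

\subsection{Mode Connectivity}

Trained networks are often joined by paths of low loss \citep{garipov2018,draxler2018}. Theoretical explanations rely on large width \citep{freeman2017,nguyen2019} or on redundancy such as dropout stability \citep{kuditipudi2019}. The closest results include a norm penalty. For two-layer ReLU networks with real weights and weight decay, \citet{kim2025} show that width $m+1$ gives a path of non-increasing objective from any point to any global minimizer. \citet{zhang2026} study connectivity under the constraints induced by different optimizers. Theorem~\ref{thm:main} shows that no amount of width removes the barriers of a CPLT, and it gives their exact worst-case height. We know of no earlier determination of such a barrier for a Turing-universal architecture.

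\subsection{Paths Between Programs}

\citet{myrisiotis2026} studies whether the programs of a fixed length that print a string within a deadline are connected under bit flips. \citet{doubrovinski2025} compares equivalent programs through chains of simple transformations. Our question has no deadline, allows several inputs, and asks how far the length must rise.

The fingerprints in our upper bound are those of \citet{muchnik2002}, an algorithmic counterpart of the coding theorem of \citet{slepian1973}. We need the version with many conditions, for which see \citet{musatov2011}. Our lower bound uses the fact that complexity changes slowly along a path, a method developed by \citet{shen2012}, together with the standard polynomial hash family \citep{wegman1981}.

\section{Constant-Precision Looped Transformer}
\label{sec:model}

We recall the model of \citet{musat2026}. The alphabet $\Sigma\supseteq\{0,1\}$, the exponent $p\ge1$, the precision $\delta$ with $\delta^{-1}\in\mathbb N$, the bound $M\ge1$ and the radius $R\ge1$ are fixed. Every weight lies in $\mathcal Q=\delta\mathbb Z\cap[-M,M]$, and activations are exact rationals.

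\subsection{Execution}

On input $x$, the context starts as the embedding of $\BOS\,x\,\mathtt{EOS}$. One iteration applies two sublayers to the state $\mathbf x_j$ at each position $j$,
\begin{align}
\tilde{\mathbf x}_j=\mathbf x_j+\sum_\xi \bO_\xi\bV_\xi\,\bar{\mathbf x}_{\xi,j},
&&
\mathbf x_j^+=\tilde{\mathbf x}_j+\Wout\,\relu(\Win\tilde{\mathbf x}_j),
\end{align}
and then appends the embedding of a symbol $\mathtt{EXT}$. Here $\xi$ ranges over the heads, and $\bar{\mathbf x}_{\xi,j}$ is the average of $\mathbf x_i$ over the positions $i$ that maximize
\begin{equation}
(\bK_\xi\mathbf x_i)^\top(\bQ_\xi\mathbf x_j)+\mathrm{pos}_\xi(i-j).
\end{equation}
The bias $\mathrm{pos}_\xi(i-j)$ is a weight if $|i-j|\le R$ and is zero otherwise. Heads may have different dimensions. We call one dimension of a head a \emph{channel}. It consists of a row of each of $\bK_\xi,\bQ_\xi,\bV_\xi$ and a column of $\bO_\xi$.

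After each iteration, linear readouts at the $\BOS$ position give the numbers $\mathtt{emit}$ and $\mathtt{halt}$, and a score for each symbol. If $\mathtt{emit}>0$, the first symbol of highest score is appended to the output. If $\mathtt{halt}>0$, the run then ends. A run that never ends has no output.

\subsection{Two Known Constructions}

Programs run on a fixed optimal prefix-free machine, $K$ denotes prefix complexity, and logarithms are binary. We use two results of \citet[Appendices A--C]{musat2026}, with the weight counts that his constructions give.

\begin{enumerate}[label=(M\arabic*)]
\item \label{M1} A Turing machine with $q$ states and a fixed tape alphabet is simulated, at one transition per iteration, by a CPLT with $O(q)$ non-zero weights. We recall its interface in Appendix~\ref{app:controller}.
\item \label{M2} A program of length $n$ is simulated on all inputs by a CPLT of cost at most $(1+o(1))\,n/\log n$. This network has $o(n/\log n)$ coordinates, hidden units and heads, and $o(n/\log n)$ non-zero weights outside $\Win$.
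\end{enumerate}

We also use symmetry of information \citep{li2019}:
\[
K(a,b\mid x)=K(a\mid x)+K(b\mid a,x)+O\bigl(\log(2+K(a\mid x))\bigr).
\]

\section{Formal Definition}
\label{sec:def}

Coordinates, hidden units, heads and channels are called \emph{units}. We fix an infinite ordered supply of each kind, with a separate supply of channels for every head. A \emph{network} is an assignment of weights with finitely many non-zero values. A unit is \emph{used} if it has a non-zero weight, and a head is also used if one of its channels is. Unused units have no effect, so these networks are the CPLTs of all sizes. Note that $\|\theta\|_0\le c(\theta)$.

A training set $S$ is a finite set of pairs $(x,y)\in\Sigma^*\times\Sigma^*$ with distinct inputs. A network or program \emph{fits} $S$ if it outputs $y$ on input $x$ for every such pair. We write $N=N(S)$ for the least cost of a fitting network, and call a fitting network of this cost a \emph{minimizer}. Asymptotic statements refer to sequences of training sets with $N\to\infty$.

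\begin{definition}[Height]
A \emph{path} is a finite sequence of networks in which neighbors differ by $\pm\delta$ in one weight. It is a \emph{zero-loss path} if all its networks fit $S$. The height $\Ht(\theta,\theta')$ is the minimum, over zero-loss paths from $\theta$ to $\theta'$, of the largest cost on the path.
\end{definition}

In particular, we do not allow units to be permuted for free.

\begin{definition}[Lean networks]
The \emph{width} $b(\theta)$ is the number of used coordinates, hidden units and heads. The \emph{gain} is
\begin{equation}
\kappa(\theta)=1+\max\bigl\{\,\|\,|\Wout|\,\|_{\mathrm{op}},\ \|\,|\bO|\,\|_{\mathrm{op}}\bigr\},
\end{equation}
where $\bO=[\bO_1\ \bO_2\ \cdots]$ and absolute values are taken entrywise. A sequence of networks is \emph{lean} if $c(\theta)=O(N)$, $b(\theta)=o(N)$ and $\kappa(\theta)=o(\sqrt N)$.
\end{definition}

The width does not count channels, so a lean network may have $\Theta(N)$ of them. For this reason, we will work with the \emph{effective matrices}
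\begin{equation}
\Gamma(\theta)=\bigl(\Win,\ \Wout,\ (\bO_\xi\bV_\xi)_\xi,\ (\bK_\xi^\top\bQ_\xi)_\xi\bigr).
\end{equation}
We call the embeddings, readouts and positional biases the \emph{local weights}. They can be listed in $O(b(\theta))$ bits. Together with $\Gamma(\theta)$, they determine the function that $\theta$ computes.

\section{Minimal Networks Are Lean}
\label{sec:lean}

We first show that a network wastes description length if it is wide or has large gain. Every non-zero weight that is not local joins a coordinate to a hidden unit or a channel, and we call it an \emph{edge}. In a network with $k$ non-zero weights, a unit is \emph{heavy} if it meets more than $k^{1/3}$ edges.

\begin{lemma}[CPLT $\to$ Program]
\label{lem:codes}
Let $\theta$ have $k\ge2$ non-zero weights, width $b$, and $k'$ edges that meet a heavy unit.
\begin{enumerate}[label=(\roman*)]
\item There is a program $r(\theta)$ that simulates $\theta$ and has length at most $(k-k'/3)\log k+O(k)$. This program and the network $\theta$ with its unused units deleted can be computed from each other.
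\item There is a program that simulates $\theta$ and has length at most $(k-b/2)\log k+O(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At most $3k$ units are used. With $O(k)$ bits we give their numbers, the sizes of the heads, the local weights, and the set of heavy units. We list each edge under one endpoint, giving the lengths of the lists in unary. An entry consists of $O(1)$ bits for the matrix and the value, and the address of the other endpoint. An address takes $\log k+O(1)$ bits. When an edge has a heavy endpoint, we address that one. There are at most $2k^{2/3}$ heavy units, so $\frac23\log k+O(1)$ bits suffice.

(ii) Let there be $k_1$ edges and $\chi$ used channels. Form a multigraph on the $b+\chi$ used units from the edges and from one extra link between each channel and its head. A component without edges is a single unit with a non-zero local weight, so there are at most $k-k_1$ such components. Every other component contains a coordinate and either a hidden unit or a head, so there are at most $b/2$ of those. The number of edges and links outside a spanning forest is therefore at most
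\[
(k_1+\chi)-(b+\chi)+(k-k_1)+b/2=k-b/2 .
\]
The forest, with all its types and weights, can be described up to isomorphism in $O(k)$ bits. Each remaining edge or link takes $\log k+O(1)$ bits, as in (i). Renaming the units does not change the function.
\end{proof}

\begin{proposition}
\label{prop:lean}
Fitting networks of cost $(1+o(1))N$ are lean.
\end{proposition}

\begin{proof}
By \ref{M2}, every program that fits $S$ has length at least $(1-o(1))N\log N$. Since $k\le(1+o(1))N$, Lemma~\ref{lem:codes} gives $b=o(N)$ and $k'=o(N)$. Split $|\Wout|$ into the entries that meet a heavy unit and the others. The first part has Frobenius norm at most $M\sqrt{k'}$. The second has row and column sums at most $Mk^{1/3}$, hence operator norm at most $Mk^{1/3}$. The same holds for $|\bO|$, so $\kappa=o(\sqrt N)$.
\end{proof}

\section{Barriers from Collisions}
\label{sec:lower}

For the lower bound, we build a training set that can be fitted from either of two independent secrets. Along a path from one solution to the other, some network is missing equally much information about both secrets. We show that this network must be large.

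\subsection{The Training Set}

Let $n\le n'=O(n)$, with $n$ divisible by $2^m$, and put
\begin{equation}
a_j=2^{j-m}n,\qquad j=1,\ldots,m .
\end{equation}
Identify $\{0,1\}^{n'}$ with the field $F$ of that size, and pad shorter strings with zeros. Write $[z]_j$ for the first $a_j$ bits of $z$. Let $X_j$ be the set of inputs $(j,f,g)$, written in binary, where $f$ and $g$ are polynomials over $F$ of degree less than $n$. Thus $|X_j|=2^\Lambda$ with $\Lambda=2nn'$. For $u\in\{0,1\}^{n'}$ and $v\in\{0,1\}^n$, let
\begin{equation}
X_j(u,v)=\bigl\{(j,f,g)\in X_j:\ [f(u)]_j=[g(v)]_j\bigr\}.
\end{equation}
This set has $2^{\Lambda-a_j}$ elements. By counting, we can choose $u$, $v$ and $x_j=(j,f_j,g_j)\in X_j(u,v)$ with
\begin{equation}
\label{eq:random}
K(u,v,x_1,\ldots,x_m)\ \ge\ n'+n+\sum_{j=1}^m(\Lambda-a_j).
\end{equation}
The training set $S$ consists of the inputs $x_j$ with labels $y_j=[f_j(u)]_j=[g_j(v)]_j$.

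\begin{lemma}
\label{lem:profile}
Let $r$ be a program of length $O(n)$ that fits $S$. Put $\alpha=K(u\mid r)$, $\beta=K(v\mid r)$, $\gamma=K(u,v\mid r)$ and $\mu=\min\{\alpha,\beta\}$. Then
\begin{equation}
\label{eq:profile}
|r|\ \ge\ n'+n-\gamma+\sum_{j=1}^m\max\bigl\{0,\ \min\{a_j,\ \gamma-a_j,\ \mu\}\bigr\}-O(\log n).
\end{equation}
\end{lemma}

\begin{proof}
Let $s_j(u',v')$ be the fraction of inputs $(j,f,g)\in X_j(u',v')$ on which $r$ outputs $[f(u')]_j$. Since $r$ fits $S$, we have $s_j(u,v)>0$. Put $\iota_j=\lceil-\log s_j(u,v)\rceil$, an integer between $0$ and $\Lambda$.

\emph{Part I, Rare Success Requires a Long Program.}
Given $r,u,v$, we can enumerate the inputs in $X_j(u,v)$ on which $r$ succeeds. There are at most $2^{\Lambda-a_j-\iota_j+1}$ of them, and $x_j$ is one. We describe the tuple in \eqref{eq:random} by $r$, then $\gamma$ bits for $(u,v)$, then the index of each $x_j$ in its enumeration. Comparing lengths gives
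\begin{equation}
\label{eq:rare}
|r|\ \ge\ n'+n-\gamma+\sum_j\iota_j-O(\log n).
\end{equation}

\emph{Part II, Success Is Rare.}
Let $d=\max\{K(v\mid u,r),K(u\mid v,r)\}$. By symmetry of information, $d\le\gamma-\mu+O(\log n)$. Let $A$ be the set of pairs $(u',v')\in\{0,1\}^{n'}\times\{0,1\}^n$ with
\[
K(u',v'\mid r)\le\gamma,\qquad K(v'\mid u',r)\le d,\qquad K(u'\mid v',r)\le d .
\]
It contains $(u,v)$. As a bipartite graph, it has at most $2^\gamma$ edges and degrees at most $2^d$.

Fix $j$ and write $a=a_j$. For a uniformly random $(j,f,g)\in X_j$ and for $y\in\{0,1\}^a$, let $Z_y$ count the pairs in $A$ with $[f(u')]_j=[g(v')]_j=y$. The values of $f$ at any $n$ distinct points are independent and uniform, and the same holds, independently, for $g$. Expand $Z_y^n$ as a sum over $n$-tuples of pairs. A tuple with $i$ distinct first entries and $i'$ distinct second entries contributes $2^{-a(i+i')}$ to the expectation. Now build a tuple one pair at a time. At most $n^2$ choices of the next pair reuse two earlier entries, at most $2n2^d$ reuse exactly one, and at most $2^\gamma$ reuse none. Hence
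\[
\mathbb E Z_y^n\le Y^n,\qquad\text{where } Y=n^2+2n\,2^{d-a}+2^{\gamma-2a}.
\]
Since $a\le n$, we get $\mathbb E\max_yZ_y\le(2^aY^n)^{1/n}\le2Y$. The program gives at most one output on each input, so
\[
\sum_{(u',v')\in A}s_j(u',v')\ \le\ 2^a\,\mathbb E\max_yZ_y\ \le\ 2^{a+1}Y .
\]
Thus at most $2^{\iota_j+a+1}Y$ pairs in $A$ have $s_j\ge2^{-\iota_j}$. They can be enumerated from $r$ and $O(\log n)$ further bits, and they include $(u,v)$. Therefore
\[
\gamma\ \le\ \iota_j+\max\{a,\ d,\ \gamma-a\}+O(\log n).
\]
This gives $\iota_j\ge\min\{\gamma-a,\mu,a\}-O(\log n)$. Together with $\iota_j\ge0$ and \eqref{eq:rare}, it proves the lemma.
\end{proof}

\subsection{Crossing Between the Solutions}

\begin{proposition}[Collisions $\to$ Barrier]
\label{prop:lower}
Fix $m\ge1$ and $\rho\ge1$. There are training sets of $m$ examples of length $N^{O(1)}$, and lean fitting networks $\theta$ with $c(\theta)\sim\rho N$, such that every minimizer $\theta^*$ satisfies
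\begin{equation}
\Ht(\theta,\theta^*)\ \ge\ c(\theta)+(1-2^{1-m})N-o(N).
\end{equation}
This remains true if each step may change up to $s=o(N)$ weights arbitrarily.
\end{proposition}

\begin{proof}
We first draw three consequences from Lemma~\ref{lem:profile}. Let $E\ge0$. In this paragraph and the list below, inequalities hold up to $O(E+\log n)$. We always have $\alpha\le n'$, $\beta\le n$ and $\gamma\le\alpha+\beta$. Since $\mu\le n=a_m$, the last summand in \eqref{eq:profile} is at least $\min\{\gamma-n,\mu\}$.
\begin{enumerate}[label=(B\arabic*)]
\item \label{B1} \emph{Always $|r|\ge n$.} Indeed, $|r|\ge\min\{n',\,n'+n-\gamma+\mu\}$ and $\gamma\le\mu+n'$.
\item \label{B2} \emph{If $\alpha\le\beta+E$, then $|r|\ge n'$.} In this case $\gamma-n\le\mu$.
\item \label{B3} \emph{If $|\alpha-\beta|\le E$, then $|r|\ge n'+n-a_1$.} In this case $\gamma\le2\mu\le2n$, so $\min\{a_j,\gamma-a_j\}\le\gamma/2\le\mu$. The $j$-th summand is then the length of $[a_j,2a_j]\cap[0,\gamma]$. The intervals $[a_j,2a_j]$ tile $[a_1,2n]$, so the sum is at least $\gamma-a_1$.
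\end{enumerate}

The program $(j,f,g)\mapsto[g(v)]_j$ fits $S$ and has length $n+O(\log n)$. By \ref{M2}, \ref{B1} and Lemma~\ref{lem:codes}, we have $N\sim n/\log n$, and every minimizer has $|r(\theta^*)|\le(1+o(1))n$. These estimates are uniform over $n\le n'\le(\rho+1)n$. We choose $n'=\lceil(\rho+\epsilon_n)n\rceil$, where $\epsilon_n\to0$ so slowly that $|r(\theta^*)|\le n'-\sqrt n$. By \ref{B2}, the program $r(\theta^*)$ then has $\alpha>\beta$.

Let $\theta$ be the network that \ref{M2} gives for the program $(j,f,g)\mapsto[f(u)]_j$. It is lean, because its width and the number of non-zero entries of $\Wout$ and $\bO$ are $o(N)$. Its outputs on the polynomials $f(X)=tX$, $t\in F$, determine $u$. Hence $r(\theta)$ has $\alpha=O(\log n)$. Now \ref{M2}, \ref{B2} and Lemma~\ref{lem:codes} give $c(\theta)\sim n'/\log n\sim\rho N$.

Take a zero-loss path from $\theta$ to $\theta^*$ whose steps change at most $s\ge1$ weights. We may assume that its costs are at most $(\rho+2)N$, since otherwise we are done. Then all its programs $r(\cdot)$ have length $O(n)$. Consecutive programs can be computed from each other with $O(s\log n)$ bits, which specify the changed weights and the places of the newly used units. So $\alpha-\beta$ changes by $O(s\log n)$ per step. It starts below $O(\log n)$ and ends above zero. Some network $\hat\theta$ on the path therefore has $|\alpha-\beta|=O(s\log n)=o(n)$. By \ref{B3},
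\[
|r(\hat\theta)|\ \ge\ n'+(1-2^{1-m})n-o(n).
\]
Lemma~\ref{lem:codes} gives $|r(\hat\theta)|\le c(\hat\theta)\log n+o(n)$, and the claim follows.
\end{proof}

\section{Paths from Fingerprints}
\label{sec:upper}

The upper bound has two stages. In Section~\ref{sec:reading}, we show that the networks on a path do not have to work by themselves. It is enough that their weights contain the information needed to fit the data. In Section~\ref{sec:exchange}, we construct a path with this weaker property.

\subsection{Computing from Damaged Weights}
\label{sec:reading}

A \emph{frame} of size $B$ is a set of at most $B$ coordinates, hidden units and heads, together with finitely many channels of these heads. For a network $W$ that uses only units of the frame, we write $\Gamma(W)$ as a list of matrices indexed by the frame. We call $W$ \emph{tame} if
\begin{equation}
\kappa(W)\bigl(\|W\|_2+\sqrt B\bigr)\le B .
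\end{equation}

\begin{lemma}[Controller]
\label{lem:controller}
Fix a partial computable function $\Phi$. For every frame of size $B$, there is a set of $O(B)$ additional weights, each involving a unit outside the frame, with one distinguished weight called the switch. For every tame network $W$ on the frame:
\begin{enumerate}[label=(\roman*)]
\item With the switch at $0$, the other additional weights can be installed along a path on which every network computes the same partial function as $W$.
\item With these weights installed and the switch at $\delta$, the network computes $x\mapsto\Phi(\Gamma(W),x)$.
\end{enumerate}
\end{lemma}

The controller never stops $W$. It generates a signal that grows faster than any activity of $W$, and uses this signal to overrule the readouts. It then injects pulses of the same magnitude and measures the responses, against which all earlier activity is negligible. The construction is given in Appendix~\ref{app:controller}.

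\begin{proposition}[Information $\to$ Path]
\label{prop:reading}
Let $W_0,\ldots,W_T$ be a path of tame networks on a frame of size $B$, and let $W_0$ and $W_T$ fit $S$. Suppose that for every $i$ there is a program of length at most $B$ that outputs $y$ on input $(\Gamma(W_i),x)$, for all $(x,y)\in S$. Then
\begin{equation}
\Ht(W_0,W_T)\ \le\ \max_i c(W_i)+O(B).
\end{equation}
\end{proposition}

\begin{proof}
For each $i<T$, some program $\pi_i$ of length $O(B)$ works for both $W_i$ and $W_{i+1}$. Indeed, if $\Gamma(W_{i+1})-\Gamma(W_i)$ is non-zero, it is either a single entry $\pm\delta$, or a single row or column equal to $\pm\delta$ times a vector over $\mathcal Q$. It can be described in $O(B)$ bits. The program $\pi_i$ inspects one entry where the two differ, subtracts the difference if necessary, and runs the program for $W_i$.

Enlarge the frame by one coordinate and $O(B)$ hidden units. The entries of $\Win$ between them, each $0$ or $\delta$, hold two registers of $O(B)$ bits and one selector bit. They do not affect the function computed by any $W_i$. All networks remain tame once $B$ is multiplied by a large constant. Let $\Phi$ read the selected register as a program, and run it on $x$ and the effective matrices of the original frame.

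Starting from $W_0$, write $\pi_0$ into the selected register, install the controller, and turn the switch on. For each $i$ in turn, make the step from $W_i$ to $W_{i+1}$. Then, if $i+1<T$, write $\pi_{i+1}$ into the idle register and flip the selector. At $W_T$, turn the switch off, remove the controller by reversing the path in Lemma~\ref{lem:controller}(i), and erase the registers and the selector. Every network along the way fits $S$.
\end{proof}

\subsection{Exchanging One Network for Another}
\label{sec:exchange}

We replace the information in each erased weight by the next piece of a fingerprint. The same fingerprint has to serve both endpoints, at every stage of erasure, and on several inputs. This is possible by the following form of Muchnik's theorem \citep{muchnik2002,musatov2011}. For completeness, Appendix~\ref{app:fingerprint} contains a proof.

\begin{lemma}[Fingerprint]
\label{lem:fingerprint}
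For every binary string $z$ of length at most $n$ and every set of at most $n$ strings, called conditions, there is a binary sequence $\phi$ such that
\[
K(z\mid e,\phi_1\cdots\phi_l)=O(\log^2n)
\]
for every condition $e$ and every $l\ge K(z\mid e)$.
\end{lemma}

\begin{proposition}[Fingerprint $\to$ Path]
\label{prop:upper}
Fix $m\ge1$. Let $S$ have $m$ examples, with inputs of length $2^{o(N)}$. If the lean networks $\theta,\theta'$ fit $S$ and have costs $c\ge c'$, then
\begin{equation}
\Ht(\theta,\theta')\ \le\ c+(1-2^{1-m})\,c'+o(N).
\end{equation}
\end{proposition}

\begin{proof}
Let $D$ be the string that lists the effective matrices and local weights of $\theta$ on its used units, and define $D'$ in the same way. Both have length $N^{O(1)}$. Lemma~\ref{lem:codes} gives $K(D)\le c\log N+O(N)$ and $K(D')\le c'\log N+O(N)$. In this proof, put
\[
a_j=K(y_j\mid x_j)/\log N,
\]
and order the examples so that $a_1\le\cdots\le a_m$. Note that $a_m\le c'+o(N)$.

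\emph{Part I, Choosing What to Store.}
For an index $i\le m$, we will store shortest programs for $y_j$ given $x_j$ for all $j<i$. The other examples will be served by a fingerprint of a string $z$. We define $z$ and a level $\bar c$ as follows.
\begin{itemize}
\item If $i<m$, let $z=(D,D')$ and $\bar c=c+c'-a_i$.
\item If $i=m$, let $\bar c=c$. Run all programs of length $K(y_m\mid x_m)$ on $x_m$ in parallel, and let $z$ be the first that outputs $y_m$.
\end{itemize}
For every $j\ge i$, the label $y_j$ can be computed from $z$ and $x_j$, and
\begin{equation}
\label{eq:ends}
\begin{aligned}
K(z\mid D,x_j)&\le(\bar c-c)\log N+O(N),\\
K(z\mid D',x_j)&\le(\bar c-c')\log N+O(N).
\end{aligned}
\end{equation}
For $i=m$, both complexities are $O(\log N)$. For $i<m$, we use that each of $D$ and $D'$ determines $y_j$ from $x_j$. Symmetry of information then gives
\[
K(D'\mid D,x_j)\le K(D'\mid y_j,x_j)+O(1)\le K(D')-K(y_j\mid x_j)+O(\log N),
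\]
and likewise with $D$ and $D'$ exchanged.

We will construct a path of height $\bar c+\sum_{j<i}a_j+o(N)$. Compared with $c+c'$, this saves
\[
\Delta_i=a_i-\sum_{j<i}a_j\quad(i<m),\qquad\qquad \Delta_m=c'-\sum_{j<m}a_j .
\]
These savings satisfy
\begin{equation}
\sum_{i<m}2^{m-1-i}\Delta_i+\Delta_m=c',
\end{equation}
and the coefficients add up to $2^{m-1}$. We may therefore fix $i$ with $\Delta_i\ge2^{1-m}c'$.

\emph{Part II, Erasing a Network.}
Order the non-zero weights of $\theta$ so that the weights of each channel are consecutive. Reduce them to zero one after another, in steps of $\delta$. This gives a path $\theta=\theta_0,\theta_1,\ldots$ of length $O(N)$ to the zero network, along which the gain does not increase. At time $t$, at most $c-c(\theta_t)$ weights have been erased. Writing $\Gamma(\theta_t)$ on the units of $\theta$, we claim that
\begin{equation}
\label{eq:repair}
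K(D\mid\Gamma(\theta_t))\le\bigl(c-c(\theta_t)\bigr)\log N+O(N).
\end{equation}
To see this, list the erased entries of $\Win$ and $\Wout$ under their hidden units. List the completely erased channels under their heads, each with its entries. Giving the lengths of all lists in unary takes $O(N)$ bits, and each entry takes $\log N+O(1)$ bits. Another $O(N)$ bits give the local weights of $\theta$, and the original and current values of the one weight or channel being erased. Each channel contributes additively to $\bO_\xi\bV_\xi$ and $\bK_\xi^\top\bQ_\xi$, so this information restores $D$.

Combining \eqref{eq:ends} and \eqref{eq:repair}, we obtain a constant $C$ such that, for all $j\ge i$ and all $t$,
\begin{equation}
K(z\mid\Gamma(\theta_t),x_j)\ \le\ l_t:=\bigl\lceil(\bar c-c(\theta_t))\log N+CN\bigr\rceil .
\end{equation}
The same holds for an erasure $\theta'_t$ of $\theta'$, with lengths $l'_t$ defined using the same $C$. Both sequences of lengths are non-decreasing, and they end at the same value $\lceil\bar c\log N+CN\rceil$. Let $\phi$ be the fingerprint of $z$ for the $O(N)$ conditions $(\Gamma(\theta_t),x_j)$ and $(\Gamma(\theta'_t),x_j)$.

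\emph{Part III, Storing Bits.}
Take $\lceil N/\log N\rceil$ new coordinates and equally many new hidden units. For a sufficiently large constant $C'$, the block of $\Win$ between them contains $C'N$ disjoint slots of $2^w$ entries each, where $w=\log N-O(\log\log N)$. A slot is either empty or stores $w$ bits in the position of a single entry $\delta$. A string of length $l=O(N\log N)$ then costs $l/\log N+o(N)$, and one step appends or removes $w$ bits. The storage does not affect the gain.

\emph{Part IV, The Path.}
Starting from $\theta$, store the programs for the examples $j<i$, and then the first $l_0$ bits of $\phi$. For $t=0,1,\ldots$, extend the stored prefix to $l_{t+1}$ bits and then pass from $\theta_t$ to $\theta_{t+1}$. All lengths are rounded up to whole slots. The cost stays below $\bar c+\sum_{j<i}a_j+o(N)$. At the end, only the storage remains. The same procedure, started from $\theta'$, ends at the same network. We follow the first path and then the reverse of the second.

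It remains to check the hypotheses of Proposition~\ref{prop:reading}. The frame consists of the units of $\theta$, of $\theta'$ and of the storage. It has size $o(N)$, and $o(N)$ bits say which units are which. Every network on the path has gain $o(\sqrt N)$ and Euclidean norm $O(\sqrt N)$.

While $\theta$ or $\theta'$ is intact, a program that contains its local weights can simulate it from the effective matrices. At every other time, the program first finds the index $j$ of its input. A decision tree with $m-1$ queries does this, where each query tests whether a given position holds a given symbol. It takes $o(N)$ bits, by the bound on the input lengths. If $j<i$, the program runs the stored program for $y_j$. If $j\ge i$, it recovers $z$ from the surviving effective matrices, the input and the stored prefix of $\phi$, and then computes $y_j$. By Lemma~\ref{lem:fingerprint}, this takes $O(\log^2N)$ bits for each $j$. Hence Proposition~\ref{prop:reading} applies with some $B=o(N)$.
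\end{proof}

\section{The Exact Height of the Barrier}
\label{sec:main}

We can now state the main result in full. It shows that the worst barrier between a lean network and the minimizers does not depend on how far above the minimum the network starts.

\begin{formalmain}
Fix $m\ge1$, and consider training sets of $m$ examples, with $N\to\infty$ and inputs of length $2^{o(N)}$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta$ and $\theta'$ fit the data, $\theta$ is lean, and $c(\theta')=(1+o(1))N$, then
\begin{equation}
\Ht(\theta,\theta')-c(\theta)\ \le\ \bigl(1-2^{1-m}+o(1)\bigr)N .
\end{equation}
Leanness is automatic when $c(\theta)=(1+o(1))N$.
\item For every $\rho\ge1$, there are such training sets, with examples of length $N^{O(1)}$, and lean fitting networks $\theta$ with $c(\theta)\sim\rho N$, such that every minimizer $\theta^*$ satisfies
\begin{equation}
\Ht(\theta,\theta^*)-c(\theta)\ =\ \bigl(1-2^{1-m}+o(1)\bigr)N .
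\end{equation}
\end{enumerate}
\end{formalmain}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:lean} and~\ref{prop:upper}. If $c(\theta)<c(\theta')$, both costs are $(1+o(1))N$ and we exchange the two networks. Part (b) follows from Proposition~\ref{prop:lower} and part (a).
\end{proof}

\section{Many Examples}
\label{sec:many}

When the number of examples is unrestricted, the full doubling can be necessary. This already happens in binary classification.

\begin{proposition}
For arbitrary training sets with $N\to\infty$, any two fitting networks of cost $(1+o(1))N$ satisfy $\Ht(\theta,\theta')\le(2+o(1))N$. There are training sets of total length $N^{O(1)}$ with one-bit labels, and fitting networks $\theta$ of cost $(1+o(1))N$, such that $\Ht(\theta,\theta^*)\sim2N$ for every minimizer $\theta^*$.
\end{proposition}

\begin{proof}
For the upper bound, repeat the proof of Proposition~\ref{prop:upper} with $z=(D,D')$, with $\bar c=c+c'$, and with no stored programs. Then \eqref{eq:ends} holds without $x_j$ in the condition. The inputs are no longer needed to recover $z$, so their number and lengths play no role.

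For the lower bound, replace each example $(x_j,y_j)$ of Section~\ref{sec:lower} by $a_j$ examples, where the input $(x_j,t)$ is labeled with the $t$-th bit of $y_j$. Either secret still gives a fitting program, with $O(\log n)$ overhead. Conversely, a loop over $t$ turns a program that fits the new set into one that fits the old set. This changes its length, and the complexities $\alpha,\beta,\gamma$, by $O(\log n)$. So the proof of Proposition~\ref{prop:lower} applies to the new set, with $\rho=1$, for each fixed $m$. Finally, let $m\to\infty$, choosing $n$ for each $m$ so large that all relative errors are below $1/m$.
\end{proof}

\section{Discussion}

The equivalence of \citet{musat2026} says that the global optimum of weight decay is an almost optimal compressor. Our results describe what it takes to get there through zero-loss networks. With two examples, a network can already be held at any constant multiple $\rho>1$ of the optimal cost, behind a barrier of height $N/2$. This obstruction concerns information alone. It applies to every procedure that keeps the data fitted and changes $o(N)$ weights at a time, whatever its computing power.

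With one example, the obstruction disappears. Nearly minimal networks have almost no redundancy, yet any one of them can be turned into any other with negligible extra cost. The reason is that, given the input, they all contain nearly the same information, namely the label. A fingerprint of this information can complete any fragment of any of them.

\section*{Limitations \& Future Work}

Our paths exist, but we give no efficient way to find them and make no claim that gradient descent follows them. The networks along them are slow and rely on the exact arithmetic of the model. The upper bound covers all nearly minimal networks, but above the minimum it covers only lean ones, and we do not know whether wide networks can face higher barriers. The lower bound separates a nearly minimal network from all exact minimizers. We have not shown that two exact minimizers can be separated by the same barrier. Finally, the hard training sets are designed, and the barriers for natural data may be much lower.

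\section*{AI Use Statement}

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

\section*{Impact Statement}

The results are mathematical, and we foresee no direct societal effects.

\appendix

\section{A looped transformer that measures another one}
\label{app:controller}

We prove Lemma~\ref{lem:controller}. Let $L=CB$ for a sufficiently large integer constant $C$. All additional weights lie in $\{0,\pm1,\pm\delta\}$, and all weights that we do not mention are zero. We specify an attention score as a sum of products of a key at the source $i$ and a query at the target $j$. Each product takes one channel, and a coefficient $2$ can be obtained from two channels. A non-negative coordinate $z$ is \emph{cleared} if a hidden unit $\relu(z)$ writes to it with weight $-1$. The MLP then replaces its value instead of adding to it.

\subsection{State and explicit weights}

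\paragraph{The machine.}
We include the simulator \ref{M1} of a Turing machine described below, without its readout weights. Context positions are tape cells, and the input is initially on the tape. The simulator provides a constant coordinate $u=1$ and the indicator $\ell$ of the $\BOS$ position, neither of which is ever written. It also provides a one-hot encoding $(v_\sigma)$ of the symbol in each cell. Its output registers are bits that a transition sets at every position, and that remain available for one iteration. We use a constant number of such registers as \emph{commands}.

\paragraph{The fast signal.}
Add $L$ seed coordinates, equal to $1$ at $\BOS$ and $0$ elsewhere, and $L$ fast coordinates, initially zero. The fast coordinates always share one value $G$, which is zero away from $\BOS$. Three components write to each of them with weight $1$:
\begin{itemize}
\item a head that attends to its own position by a positional bias, whose value is the sum of the fast coordinates;
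\item a hidden unit that sums the fast coordinates;
\item a head with score $\ell_i(2\omega\ell_j-\delta)$, whose value is the sum of the seeds.
\end{itemize}
The last head has one channel with key $\ell$ and query $-\delta u$, and one whose key is the sum of two seeds and whose query is $\omega\ell$. The single weight $\omega\in\{0,\delta\}$ is the \emph{switch}. If $\omega=0$, this head never attends to $\BOS$, and $G$ stays zero. If $\omega=\delta$, it attends to $\BOS$ exactly when the target is $\BOS$. At that position, the two sublayers then act as
\begin{equation}
\label{eq:fast}
G\mapsto(1+L)G+L,\qquad\qquad G\mapsto(1+L)G .
\end{equation}

\paragraph{The ports.}
For each coordinate $x_a$ of the frame, add a buffer $\beta_a$ and a tap $o_a$. New hidden units add $\relu(\beta_a)$ to $x_a$, and add $\relu(x_a)-\relu(-x_a)$ to $o_a$. For each hidden unit $h$ of the frame, add a buffer $\beta_h$ that it reads with weight $1$, and a tap $o_h$ to which it writes with weight $1$. For each head $\xi$ of the frame, add a steering coordinate $\zeta_\xi$. Add also a common steering coordinate $\zeta$ and a threshold $\tau$. Each head $\xi$ of the frame receives one extra channel, with key $G$ and query $\zeta_\xi+\zeta$.

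We call the frame coordinates and the coordinates of this paragraph the \emph{measured system}. We add no clearing units to it.

\paragraph{The pointers.}
We use five pointers. Each is a one-hot vector $(r_k)$ of length $O(B)$, stored at $\BOS$ and initialized by the embedding. Given a command $\mathtt{next}$, the units $\relu(r_k+\mathtt{next}-u)$ subtract from $r_k$ and add to $r_{k+1}$, cyclically. Given a command $\mathtt{fire}$, the units $\relu(r_k+\mathtt{fire}-u)$ write to cleared \emph{trigger} coordinates. Each pointer has its own two commands. The machine can thus set a chosen trigger of each pointer to $1$ at $\BOS$ for exactly one attention sublayer, with a fixed delay. Triggers are zero at all other positions.

\paragraph{Pulses.}
Four pointers control pulses. Each has its own track on the tape, on which the machine can mark cells other than $\BOS$. The mark indicator $\nu$ is a sum of symbol coordinates. For each of these pointers, each coordinate $z$ of the measured system, each sign, and each $\chi\in\{u,\ell\}$, add a head with its own trigger $s$, with score
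\[
\nu_i-\ell_i+2s_i\chi_j ,
\]
with value $G$, and with output weight $\pm1$ into $z$. If its trigger is off or $\chi_j=0$, the head avoids $\BOS$ and writes zero. Otherwise, if $q-1\ge1$ cells are marked, it averages over these cells and $\BOS$, and writes $\pm G/q$.

The machine can therefore apply up to four simultaneous \emph{pulses}. Each adds $\lambda G$ to a chosen coordinate, either at all current positions or at $\BOS$ only. Its amplitude $\lambda$ can be any number $\pm1/q$ with an integer $q\ge2$.

\paragraph{Tests.}
The fifth pointer controls tests, which write to one cleared coordinate $\mathtt{ans}$. For each frame coordinate or tap $z$, add a head with score $\ell_i(z-\tau)_j$, whose value is its own trigger. When triggered, it returns $1$ at positions where $z>\tau$, and $0$ where $z<\tau$. The extra channel of each frame head $\xi$ also has a trigger as its value, and writes to $\mathtt{ans}$. When triggered, it returns $1$ where $\xi$ attends only to $\BOS$, and $0$ where $\xi$ avoids $\BOS$. Only one test is triggered at a time, so $0\le\mathtt{ans}\le1$ everywhere.

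Before an experiment, the machine writes a symbol $?$ into a cell other than $\BOS$, called the \emph{probe cell}, and moves away. A hidden unit $\relu(\mathtt{ans}+v_?-u)$ subtracts from $v_?$ and adds to $v_!$. It vanishes at all other cells. Provided the answer at the probe cell is $0$ or $1$, the tape remains valid, and the machine can return to read the answer.

\paragraph{Output.}
For each readout ($\mathtt{emit}$, $\mathtt{halt}$, and the score of each symbol), use a command $e$ and a head with score $\ell_i(2e_j-1)$. Its value is the sum of the fast coordinates, and it writes to $4L$ cleared coordinates. One hidden unit sums these and writes to $L$ further cleared coordinates, which enter the readout with weight $1$. In addition, $\mathtt{emit}$ and $\mathtt{halt}$ read each fast coordinate with weight $-1$.

\paragraph{Parameter cost.}
The components other than the simulator have $O(L)$ non-zero weights in total. The machine has a fixed tape alphabet. It has a constant number of states, plus $O(\log L)$ states that write $L$ and the dimensions of the frame on the tape. The total is $O(B)$ weights, none of which depends on $W$.

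\subsection{Why installation is harmless}

Call an additional weight \emph{outgoing} if it writes to a frame coordinate, feeds a hidden unit of the frame, is a query weight of an extra channel, or is a readout weight. Keep $\omega=0$, and first install all weights that are not outgoing. During this phase, the frame coordinates and the readouts evolve exactly as in $W$.

After this phase, $G$ is identically zero, whatever the simulator does. Therefore all pulses, buffers, steering coordinates and output coordinates are zero. Every outgoing weight multiplies one of these zeros, so we may install the outgoing weights in any order. This proves (i).

\subsection{Why the controller works}

Let $\omega=\delta$. Write $G_s$ for the value of $G$ at $\BOS$ after $s$ sublayers. By \eqref{eq:fast}, $G_1=L$ and $G_{s+1}\ge LG_s$.

\paragraph{The fast signal dominates.}
Let $P_s$ be the larger of $M\sqrt B$ and the maximum, over positions, of the Euclidean norm of the measured system after $s$ sublayers. Embeddings in this system have norm at most $M\sqrt B$. Hence $P_0=M\sqrt B$, and appending a position does not increase $P_s$.

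Whatever their attention patterns, the frame heads together write a vector of norm at most
\[
\|\bO\|_{\mathrm{op}}\Bigl(\sum_\xi\|\bV_\xi\|_F^2\Bigr)^{1/2}P_s\ \le\ \kappa(W)\,\|W\|_2\,P_s
\]
to the measured system. In the MLP, the ports add matrices with at most two entries $\pm1$ in each row and column. So the MLP writes a vector of norm at most $(\kappa(W)+2)(\|W\|_2+2)P_s$. Since $W$ is tame, both factors are $O(B)$. Four pulses add at most $2G_s$. For large $C$, it follows that $P_1/G_1\le M\sqrt B$ and
\begin{equation}
\label{eq:decay}
\frac{P_{s+1}}{G_{s+1}}\ \le\ \frac12\,\frac{P_s}{G_s}+\frac12\,\mathbf 1\{\text{a pulse occurs in sublayer }s+1\}.
\end{equation}
In particular, $P_s\le M\sqrt B\,G_s$ for all $s\ge1$.

\paragraph{The machine controls the output.}
At the end of an iteration, the frame contributes at most $M\sqrt B\,P_s\le M^2BG_s\le LG_s/4$ in absolute value to each readout. Without commands, $\mathtt{emit}$ and $\mathtt{halt}$ are therefore negative. Commands are zero in the first iteration. In a later iteration, a command adds $4L^3G_{s-2}$ to its readout. By \eqref{eq:fast},
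\[
G_s\le(1+L)(2+L)G_{s-2}\le2L^2G_{s-2},
\]
so the added amount is at least $2LG_s$. This makes $\mathtt{emit}$ or $\mathtt{halt}$ positive, or gives the chosen symbol the highest score. The network thus emits and halts exactly as the machine commands.

\paragraph{The machine reads the effective matrices.}
All entries of $\Gamma(W)$ lie in $\delta^2\mathbb Z\cap[-B^2,B^2]$. It suffices to compare them with the odd multiples $\vartheta$ of $\delta^2/2$ in this range. Write $\vartheta=\pm q_1/q_2$ with positive integers $q_1,q_2=L^{O(1)}$.

Each comparison is one experiment. The machine prepares the marks, the pointers and the probe cell, and waits long enough that $P_s\le\epsilon G_s$. By \eqref{eq:decay}, $O(\log(L/\epsilon))$ iterations suffice. It then applies pulses in one iteration $t$. Let $G$ denote the fast signal at the start of that iteration. Through iteration $t+2$, we write $\approx$ for equality up to $\epsilon L^{O(1)}G$ for activations, and up to $\epsilon L^{O(1)}G^2$ for scores. Positional biases are $\approx0$, because $M\le\epsilon G$. In iteration $t$, the frame heads write $\approx0$ regardless of where they attend.

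In the first three experiments, let $\lambda=1/(2q_1)$ and pulse $\tau$ with amplitude $\lambda\vartheta=\pm1/(2q_2)$. Pulses act at all positions unless stated otherwise, and values refer to the probe cell.

\begin{enumerate}
\item \emph{An entry of $\Win$.} Pulse $x_a$ with amplitude $\pm\lambda$. After the MLP, $o_h\approx\lambda G\,\relu(\pm(\Win)_{ha})$. Test $o_h$ in iteration $t+1$. The two signs together determine the entry.

\item \emph{An entry of $\Wout$.} Pulse $\beta_h$ with amplitude $\lambda$. After the MLP, $x_a\approx\lambda G\,(\Wout)_{ah}$. Test $x_a$ in iteration $t+1$.

\item \emph{An entry of $\bO_\xi\bV_\xi$.} Pulse $\beta_a$ with amplitude $\lambda$ at $\BOS$ only, $\zeta_\xi$ with amplitude $\frac12$, and $\zeta$ with amplitude $-\frac13$. After iteration $t$, the frame state is $\approx\lambda G\,\mathbf e_a$ at $\BOS$ and $\approx0$ at all other positions. In iteration $t+1$, the original channels contribute $\approx0$ to all scores whose target is the probe cell. The extra channel adds at least $G^2/6$ to the score of $\BOS$ in head $\xi$, and at most $-G^2/3$ in every other frame head. So $\xi$ attends only to $\BOS$, and the others avoid it. After the MLP, $o_{a'}\approx\lambda G\,(\bO_\xi\bV_\xi)_{a'a}$. Test $o_{a'}$ in iteration $t+2$.

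\item \emph{An entry of $\mathbf A=\bK_\xi^\top\bQ_\xi$.} Let $\lambda'=1/(q_0q_1)$ with $q_0=16B^2/\delta^2$. Pulse $\beta_a$ with amplitude $\frac12$ at $\BOS$ only, $\beta_{a'}$ with amplitude $\lambda'$, and $\zeta_\xi$ with amplitude
\[
-\frac{\vartheta\lambda'}{2(1+L)^2}=\mp\frac1{2q_0q_2(1+L)^2}.
\]
At the start of iteration $t+1$, the fast signal is $\approx(1+L)^2G$. With the probe cell as target, head $\xi$ gives $\BOS$ the score
\[
\approx\ \tfrac12\lambda'G^2\,(\mathbf A_{aa'}-\vartheta)+\lambda'^2G^2\mathbf A_{a'a'} .
\]
The newly appended position has score $\approx0$, and every other position has score $\approx\lambda'^2G^2\mathbf A_{a'a'}$. The first displayed term has magnitude at least $\lambda'G^2\delta^2/4$, and the second at most $\lambda'G^2\delta^2/16$. Hence $\xi$ attends only to $\BOS$ if $\mathbf A_{aa'}>\vartheta$, and avoids it otherwise. Test $\xi$ in iteration $t+1$.
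\end{enumerate}

Every comparison above has a margin of at least $L^{-O(1)}G$ for activations, or $L^{-O(1)}G^2$ for scores. With $\epsilon=L^{-C'}$ for a large constant $C'$, each test therefore returns exactly the correct bit at the probe cell. By induction over the experiments, the simulation of the machine remains valid. After finitely many experiments, the machine has $\Gamma(W)$ on its tape, together with the input $x$. It computes $\Phi(\Gamma(W),x)$, emits the result, and halts. This proves (ii). \qed

\section{One fingerprint for many conditions}
\label{app:fingerprint}

We prove Lemma~\ref{lem:fingerprint}, following the method of \citet{muchnik2002} and \citet{musatov2011}. We may assume that $n$ is large, so that $K(z\mid e)\le2n$ for every condition $e$. Put $w=\lceil\log^2n\rceil$, $\eta=2^{-w}$ and $J=4n/\eta$.

\paragraph{A table with few collisions.}
Consider $J$ maps $\psi_1,\ldots,\psi_J$ from strings of length at most $n$ to $\{0,1\}^{2n+w+3}$. Let $l\le2n$, and let $A$ be a set of at most $2^l$ such strings. A pair $(z',j)\in A\times[J]$ \emph{collides} if another element of $A$ has the same first $l+w+3$ bits under $\psi_j$. We claim that some table has at most $2\eta J2^l$ colliding pairs, for all $l$ and $A$.

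Choose the table at random, and reveal its values on $A$ in order. Each value repeats an earlier prefix of the same map with conditional probability at most $\eta/8$. The probability of at least $t=\eta J2^l=4n2^l$ repeats is at most
\[
\binom{J2^l}{t}(\eta/8)^t\ \le\ (3/8)^t\ \le\ 2^{-4n2^l}.
\]
There are at most $2^{(n+1)2^l}$ sets $A$, so the union bound over all $A$ and $l$ is less than one. The number of colliding pairs is at most twice the number of repeats, which proves the claim. We fix the first suitable table, which can be computed from $n$.

\paragraph{Choosing the fingerprint.}
For a condition $e$, put $l=K(z\mid e)$, and let $A$ be the set of strings $z'$ of length at most $n$ with $K(z'\mid e)\le l$. Call $z'\in A$ \emph{bad} if $(z',j)$ collides for at least $J/(2n)$ values of $j$. There are at most $4n\eta2^l$ bad strings, and they can be enumerated from $e$, $n$ and $l$. If $z$ were bad, we would have
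\[
K(z\mid e)\le l-w+O(\log n)<l,
\]
a contradiction. So each condition excludes fewer than $J/(2n)$ values of $j$. There are at most $n$ conditions, so for some $j$ the pair $(z,j)$ collides under none of them. Let $\phi$ be $\psi_j(z)$, followed by zeros.

\paragraph{Decoding.}
Suppose we are given $e$ and at least $l=K(z\mid e)$ bits of $\phi$. With $O(\log^2n)$ further bits, we specify $n$, $l$, $j$ and $\phi_{l+1}\cdots\phi_{l+w+3}$. We enumerate $A$ until we find a string whose image under $\psi_j$ begins with $\phi_1\cdots\phi_{l+w+3}$. This string is $z$. \qed

\end{document}
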